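# Strauss Processes and the Limits of Coupling by Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Strauss process is a thinning of a Poisson process. We ask when, in a large cube, it is a thinning of a less repulsive Strauss process with the same activity $\beta$ and range $R$. At low activity we find the asymptotically sharp threshold in every dimension, in terms of a multiple covering problem for sphere packings. In the plane, for interaction parameters $\gamma<\gamma'$, this threshold is $\gamma^2+\gamma\gamma'+\gamma'^2=K\beta R^2$ with $K=\pi/(8-4\pi/\sqrt3)$. We also show that in large planar squares the Strauss family is not stochastically monotone in $\gamma$ at any activity, and that every fixed pair with $\gamma'<1$ fails to be ordered at high activity.

## 1 Introduction

Patterns of objects that repel each other are often modelled by the Strauss process (Strauss 1975, Kelly & Ripley 1976). On a cube $S=[0,L]^d$, its distribution $\kappa_\gamma$ has density proportional to $\beta^{n(x)}\gamma^{s(x)}$ with respect to the unit rate Poisson process. Here $n(x)$ is the number of points of $x$, $s(x)$ is the number of pairs at distance at most $R$, $\beta>0$, $0\le\gamma\le1$, and $0^0=1$. The extreme cases are the hard core process ($\gamma=0$) and the Poisson process ($\gamma=1$).

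Dominated coupling from the past (Kendall & Møller 2000) obtains $\kappa_\gamma$ by a dependent thinning of $\kappa_1$. Berthelsen & Møller (2002) develop such thinning constructions for spatial jump processes. Their Fig. 2 shows coupled samples for $\gamma=1,\frac12,0$. They point out that the third pattern is not a subset of the second, and explain this by the lack of attractiveness. This leaves open whether a better coupling could nest the patterns, so that one Strauss process could serve as the dominating process for another.

Write $\kappa_\gamma\preceq\kappa_{\gamma'}$ if there are $X\sim\kappa_\gamma$ and $X'\sim\kappa_{\gamma'}$ with $X\subseteq X'$ almost surely. Fix $\beta$ and $R$. We call a pair $0\le\gamma<\gamma'\le1$ *nested* if $\kappa_\gamma\preceq\kappa_{\gamma'}$ for all large $L$, and *obstructed* if this relation fails for all large $L$. An obstruction rules out every coupling, whichever jump processes are used to build it.

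Our main result, Theorem 1, locates the boundary between the two cases as $\beta R^d\to0$. In the plane it says that, for any $\varepsilon>0$ and all small enough $\beta R^2$, a pair is

$$
\begin{aligned}
\text{nested if}\quad&\gamma^2+\gamma\gamma'+\gamma'^2\ge(1+\varepsilon)K\beta R^2,\\
\text{obstructed if}\quad&\gamma^2+\gamma\gamma'+\gamma'^2\le(1-\varepsilon)K\beta R^2,
\end{aligned}
\qquad K=\frac{\pi}{8-4\pi/\sqrt3}\approx4.218. \tag{1}
$$

So thinning can be pushed well beyond Poisson domination, but monotonicity in $\gamma$ fails however dilute the process is. The exponent in (1) comes from threefold coverings of the plane, and the constant from the densest packing of discs.

Theorems 2 and 3 treat other activities in the plane. Obstructed pairs exist at every activity, and they include $(0,\frac12)$ at the activity and range of the figure just mentioned. Every pair with $\gamma'<1$ is obstructed at high activity. Thus the Poisson process is the only less repulsive member of the family that dominates $\kappa_\gamma$ at all activities.

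The standard sufficient condition for stochastic order is that of Holley and Preston; see Georgii & Küneth (1997). It compares the conditional intensities at all configurations $x\subseteq x'$, and taking $x=\emptyset$ shows that here it holds only for $\gamma'=1$. The explicit thinnings of Hofer-Temmel (2019) and Last & Otto (2023) also start from a Poisson process. Schuhmacher & Stucki (2014) compare two Gibbs processes, but in total variation. We know of no earlier result deciding whether a pair with $\gamma'<1$ is nested.

Two of our ideas have lattice precedents. Liggett & Steif (2006) test domination on extreme configurations in large boxes, and they show that Ising plus states on $\mathbb Z^d$ at different temperatures are not ordered. Bezuidenhout, Grimmett & Kesten (1993) and Grimmett (1995) prove comparison inequalities by estimating covariances along a path of measures.

Section 2 introduces the geometric constants. Section 3 states and proves the low activity threshold. Section 4 deals with other activities in the plane, and Section 5 lists what remains open.

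## 2 Packings and multiple coverings

This section defines two constants $k$ and $a$, depending only on $d$, which determine the threshold.

By scaling we take $R=1$ from now on, so that $\beta$ stands for $\beta R^d$. Points $\xi,\eta$ are *neighbours*, or form a *close pair*, if $|\xi-\eta|\le1$; we then write $\xi\sim\eta$. Let $t(x,\xi)$ be the number of neighbours of $\xi$ in $x$. We write $|B|$ for the volume of a set $B$, and $\omega$ for the volume of the unit ball. A *packing* is a subset of $\mathbb R^d$ with no close pair of distinct points.

For $j\in\mathbb N_0$ and $M\ge1$, set

$$
w_{j,M}(t)=M\,\mathbb 1[t<j]+\mathbb 1[t=j],\qquad
V_{j,M}(\ell)=\inf_x\int_{[0,\ell]^d}w_{j,M}(t(x,\xi))\,d\xi,
$$

where the infimum is over all packings. Define

$$
v_{j,M}=\lim_{\ell\to\infty}\frac{V_{j,M}(\ell)}{\ell^d},\qquad
k=\min\{j:v_{j,1}>0\},\qquad a=\sup_M v_{k,M}. \tag{2}
$$

Informally, $k$ is the largest number of times that unit balls centred on a packing can cover nearly all of space. Among such coverings, $a$ is the smallest fraction of space covered only $k$ times.

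**Remarks:**

(a) Since $V_{j,M}(L)\ge\lfloor L/\ell\rfloor^dV_{j,M}(\ell)$, the limit in (2) exists and equals the supremum over $\ell$.

(b) A maximal packing has $t\ge1$ everywhere, and every packing has $t\le3^d$. Hence $1\le k\le3^d$.

(c) We have $w_{k,M}\le1+Mw_{k-1,1}$ and $v_{k-1,1}=0$. Hence $0<a\le1$.

**Example 1:** For $d=1$, every packing has $t\le2$. The packing $(1+\delta)\mathbb Z$ has $t=2$ outside a fraction $O(\delta)$ of the line. So $k=2$ and $a=1$.

**Example 2:** For $d=2$ we show that

$$
k=3,\qquad a=4-2\pi/\sqrt3\approx0.3724. \tag{3}
$$

We use Thue's theorem (see Fejes Tóth 1942): the largest packing in a square of side $L$ has $(\alpha+o(1))L^2$ points, where $\alpha=2/\sqrt3$.

Consider the triangular lattice with unit edges. A point inside one of its triangles is a neighbour of the three vertices. Its only other possible neighbours are the reflections of these vertices in the opposite sides, which are at mutual distance 2. So $t\in\{3,4\}$ almost everywhere. The mean of $t$ is $\pi\alpha$, so $t=3$ on a fraction $4-\pi\alpha$ of the plane. Dilating by $1+\delta$ gives a packing, and letting $\delta\to0$ yields $v_{2,1}=0$ and $v_{3,M}\le4-\pi\alpha$.

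Conversely, $w_{3,M}(t)\ge4-t$ when $M\ge4$. By Thue's theorem, $\int_{[0,\ell]^2}t(x,\xi)\,d\xi\le(\pi\alpha+o(1))\ell^2$ uniformly over packings. Hence $v_{3,M}\ge4-\pi\alpha$ for $M\ge4$, and (3) follows.

## 3 Strauss processes at low activity

### 3.1 The threshold

We state the main theorem here and prove its two parts in Sections 3.2 and 3.3.

For $0\le\gamma<\gamma'\le1$, put $\Delta_j=\gamma'^j-\gamma^j$, so that $\Delta_0=0$. For $j\ge1$ we have $\Delta_j=\int_\gamma^{\gamma'}jc^{j-1}dc$ and

$$
\gamma'^{\,j-1}\Delta_1\le\Delta_j\le j\gamma'^{\,j-1}\Delta_1,\qquad \Delta_{j+1}<2\gamma'\Delta_j. \tag{4}
$$

**Theorem 1.** *Let $d\ge1$ and $0<\varepsilon<1$. There are $\beta_0>0$ and $\ell_0<\infty$, depending only on $d$ and $\varepsilon$, such that the following holds for all $0<\beta\le\beta_0$ and $0\le\gamma<\gamma'\le1$.*

*(i) If $a\Delta_k\le(1-\varepsilon)\frac{\omega}{2}\beta\Delta_1$, the pair is obstructed.*

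*(ii) If $a\Delta_k\ge(1+\varepsilon)\frac{\omega}{2}\beta\Delta_1$, then $\kappa_\gamma\preceq\kappa_{\gamma'}$ for all $L\ge\ell_0$.*

**Remarks:**

(a) By Example 1, the threshold on the line is $\gamma+\gamma'=\beta$. Example 2 gives (1).

(b) In the plane, as $\beta\to0$, the threshold for dominating the hard core process is $\gamma'\sim\sqrt{K\beta}\approx2.054\sqrt\beta$.

(c) In the plane, for $\beta\le\beta_0$ and $L\ge\ell_0$, any finitely many processes with $\gamma^2\ge(1+\varepsilon)K\beta/3$ can be nested simultaneously, by gluing successive couplings. In contrast, all pairs with $\gamma'^2\le(1-\varepsilon)K\beta/3$ are obstructed.

For $B\subseteq S$, let $\mu_B$ be $e^{|B|}$ times the law of the unit rate Poisson process on $B$. For $0\le c\le1$ and a measurable function $z:S\to[0,\beta]$, put

$$
Z_c(z)=\int c^{s(y)}\prod_{\eta\in y}z(\eta)\,\mu_S(dy)\ \ge1 .
$$

Let $\mathbb E_{c,z}$ denote expectation for the process $X$ whose density is proportional to this integrand.

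### 3.2 Obstruction by packings

In this section we compare product densities at a nearly optimal packing.

The $n$th factorial moment measure of $\kappa_c$ has density

$$
\rho_c(x)=\beta^nc^{s(x)}\,\frac{Z_c(\beta c^{t(x,\cdot)})}{Z_c(\beta)},\qquad x\in S^n, \tag{5}
$$

where repeated points are counted with multiplicity. By dominated convergence, $\rho_c$ is continuous at every tuple with no two points at distance exactly 1. If $X\subseteq X'$, their factorial moment measures are ordered. Therefore

$$
\kappa_\gamma\preceq\kappa_{\gamma'}\quad\Longrightarrow\quad\rho_\gamma(x)\le\rho_{\gamma'}(x)\ \text{ for every such tuple.} \tag{6}
$$

Let $q_c(\xi,\eta)=\mathbb E_{c,\beta}\,c^{t(X,\xi)+t(X,\eta)}$. Average this over $c\in[\gamma,\gamma']$ and over close pairs $(\xi,\eta)\in S^2$, and let $\bar q$ be the lower limit of the average as $L\to\infty$. Poisson domination gives

$$
\bar q\ge e^{-2\omega\beta}. \tag{7}
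$$

**Lemma 1.** *Let $\beta>0$ be arbitrary and $\gamma<\gamma'\le\frac12$. The pair is obstructed if*

$$
a\Delta_k+(1-a)\Delta_{k+1}+\frac{\omega\beta}2\,\frac{\Delta_{2k+1}}{2k+1}<\frac{\omega\beta}2\,\Delta_1\bar q. \tag{8}
$$

*Proof.* Let $x\subset S$ be a packing, possibly empty, and let $z_c=\beta c^{t(x,\cdot)}$. Termwise differentiation gives

$$
\frac d{dc}\log Z_c(z_c)=\int_S\frac{\partial z_c(\xi)}{\partial c}\,\mathbb E_{c,z_c}c^{t(X,\xi)}\,d\xi
+\frac12\iint_{\xi\sim\eta}z_c(\xi)z_c(\eta)\,\mathbb E_{c,z_c}c^{t(X,\xi)+t(X,\eta)}\,d\xi\,d\eta .
$$

For the numerator of (5), bound both expectations by 1 and use $2z_c(\xi)z_c(\eta)\le z_c(\xi)^2+z_c(\eta)^2$. For the denominator, apply the formula with $x=\emptyset$. Integration over $c$ yields

$$
\log\frac{\rho_{\gamma'}(x)}{\rho_\gamma(x)}\le\beta\int_SH(t(x,\xi))\,d\xi-\Big(\frac\omega2\beta^2\Delta_1\bar q-o(1)\Big)L^d,
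\qquad H(t)=\Delta_t+\frac{\omega\beta}2\frac{\Delta_{2t+1}}{2t+1}. \tag{9}
$$

By (4), $H$ is strictly decreasing on $t\ge1$. So for large enough $M$,

$$
H\le H(k+1)+\big(H(k)-H(k+1)\big)w_{k,M}.
$$

Choose a packing with $\int_Sw_{k,M}(t(x,\xi))\,d\xi\le aL^d+1$, and discard its points outside $S$. This changes $t$ on a part of $S$ of volume $O(L^{d-1})$. The integral in (9) is then at most $[aH(k)+(1-a)H(k+1)+o(1)]L^d$. Under (8), the right side of (9) is negative for all large $L$, and (6) gives the claim. ∎

*Proof of Theorem 1(i).* The hypothesis and (4) give $a\gamma'^{\,k-1}\le\omega\beta/2$. For small $\beta$ this forces $k\ge2$, and then $\gamma'\to0$ uniformly as $\beta\to0$. By (4), the left side of (8) is at most

$$
\frac{\omega\beta}2\Delta_1\big[(1-\varepsilon)(1+2\gamma'/a)+\gamma'^{\,2k}\big].
$$

In view of (7), condition (8) holds when $\beta_0$ is small enough. ∎

### 3.3 Existence of nested couplings

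This section proves Theorem 1(ii). Section 3.3.1 reduces it to the sign of a covariance. Section 3.3.2 bounds the negative contributions to that covariance, and Section 3.3.3 bounds the positive ones. Section 3.3.4 compares the two.

#### 3.3.1 An interpolating family

Strassen's theorem (Strassen 1965, Kamae, Krengel & O'Brien 1977) concerns two laws on a Polish space with a closed partial order. It says that they have an ordered coupling if the expectations of all bounded measurable increasing functions are ordered. We apply it to finite counting measures on $S$. So fix such a function $F$; we must show that $\int F\,d\kappa_\gamma\le\int F\,d\kappa_{\gamma'}$.

Raising the interaction parameter continuously will not do, since this may pass through obstructed pairs. Instead we interpolate linearly between the two interactions on large blocks.

Let $L\ge\ell_0\ge4$, and partition $S$ into cubic *cells* of equal side $\ell\in[\ell_0,2\ell_0]$. Two cells are *adjacent* if they are distinct and their closures meet. For a cell $Q$, let $Q^\circ$ be the set of its points at distance more than 1 from its boundary. A *block* is a cell or a union of two adjacent cells. Each close pair is assigned to the block formed by the cells of its two points. Let $s_b(x)$ count the close pairs of $x$ assigned to the block $b$.

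For $0\le\tau\le1$, set

$$
\psi(j)=(1-\tau)\gamma^j+\tau\gamma'^j,\qquad\phi(x)=\prod_b\psi(s_b(x)).
$$

Let $X$ have density proportional to $\beta^{n(x)}\phi(x)$ with respect to $\mu_S$. Its law is $\kappa_\gamma$ for $\tau=0$ and $\kappa_{\gamma'}$ for $\tau=1$. The mean $\mathbb EF$ is continuous in $\tau$, and for $0<\tau<1$,

$$
\frac d{d\tau}\mathbb EF=\operatorname{Cov}(F,g),\qquad g=\sum_bg_b,\qquad g_b(x)=\frac{\Delta_{s_b(x)}}{\psi(s_b(x))}\in[0,1/\tau]. \tag{10}
$$

Here and below, functions inside expectations are evaluated at $X$. We fix $\tau\in(0,1)$ and prove that $\operatorname{Cov}(F,g)\ge0$.

The letter $C$ denotes positive constants depending only on $d$. Put

$$
\sigma=\beta^2\Delta_1,\qquad D=\sqrt d\,\ell .
$$

Let $b^+$ be the union of the cells at distance at most $D$ from $b$. It contains at most $C$ cells, and each cell lies in $b^+$ for at most $C$ blocks $b$. We shall choose $\ell_0$ before $\beta_0$, so we may assume that

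$$
3^d\beta\ell^d\le\tfrac12,\qquad\beta|b^+|\le1/\ell\quad\text{for all }b. \tag{11}
$$

#### 3.3.2 Covariance estimates

Let $B$ be a union of cells. Given $X\setminus B=y$, the configuration $X\cap B$ has density proportional to

$$
\beta^{n(x)}\prod_{b:\,b\cap B\ne\emptyset}\psi(s_b(x\cup y)) \tag{12}
$$

with respect to $\mu_B(dx)$. The normalising constant lies in $[1,e^{\beta|B|}]$. In particular, $B$ is empty with conditional probability at least $e^{-\beta|B|}$. Write $\mathbb E_B$ for the conditional expectation defined pointwise by (12).

We measure the influence of $B$ on $F$ by

$$
G_B(x)=F(x)-F(x\setminus B)\ge0,\qquad\text{and set}\qquad J=\sum_Q\mathbb EG_Q .
$$

The function $G_B$ does not decrease when $B$ is enlarged, or when a point of $B$ is added to $x$.

For any $f\ge0$, the bound on the probability of emptiness gives $\mathbb Ef(X\setminus B)\le e^{\beta|B|}\mathbb Ef(X)$. Emptying the cells of $B$ one at a time, we obtain

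$$
\mathbb EG_B\le e^{\beta|B|}\sum_{Q\subseteq B}\mathbb EG_Q. \tag{13}
$$

Since $F-G_B$ is a function of $X\setminus B$, every bounded measurable $h$ satisfies

$$
\operatorname{Cov}(F,h)=\mathbb E[G_B\,(h-\mathbb E_Bh)]+\operatorname{Cov}(F,\mathbb E_Bh). \tag{14}
$$

Let $\|h\|$ be the supremum of $|h(x)-h(x')|$ over configurations that differ in only one cell. The next lemma adapts the contraction method of Dobrushin (1968); compare Föllmer (1982).

**Lemma 2.** *For every bounded measurable $h$, $|\operatorname{Cov}(F,h)|\le2\|h\|J$.*

*Proof.* Let $N$ be the number of cells, and put $\bar h=N^{-1}\sum_Q\mathbb E_Qh$. Change the configuration in a cell $Q'$. Then $\mathbb E_{Q'}h$ is unchanged. If $Q$ is not adjacent to $Q'$, then $\mathbb E_Qh$ changes by at most $\|h\|$. If $Q$ is adjacent to $Q'$, it changes by at most $(1+\beta\ell^d)\|h\|$, because both conditional laws give mass at least $1-\beta\ell^d$ to the empty configuration. By (11), $\|\bar h\|\le(1-\frac1{2N})\|h\|$.

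Let $\Gamma$ be the supremum of $|\operatorname{Cov}(F,h)|$ over $\|h\|\le1$. It is finite, since such an $h$ has oscillation at most $N$. Averaging (14) over the cells gives $\Gamma\le J/N+(1-\frac1{2N})\Gamma$. Hence $\Gamma\le2J$. ∎

Next we estimate $\mathbb E_Bg_b$ for $B\supseteq b$. Let $m_b$ be half the volume of the set of ordered close pairs assigned to $b$. Thus $m_b\le\frac\omega2\ell^d$ for a cell, and $m_b\le\omega\ell^{d-1}$ for a block of two cells. The denominator of $g_b$ cancels one factor in (12), the other factors are at most 1, and $\Delta_j\le j\Delta_1$. Therefore

$$
0\le\mathbb E_Bg_b\le\Delta_1\int s_b(x)\beta^{n(x)}\mu_B(dx)=\sigma m_be^{\beta|B|}. \tag{15}
$$

For $B=b=Q$, the configurations consisting of one close pair in $Q^\circ$ give $\mathbb E_Qg_Q\ge\sigma\frac\omega2(\ell-4)^de^{-\beta\ell^d}$. Together with (11) and (15), this shows that

$$
\big|\mathbb E_Qg_Q-\tfrac\omega2\ell^d\sigma\big|\le C\ell^{d-1}\sigma. \tag{16}
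$$

The function $\mathbb E_Bg_b$ depends only on the cells adjacent to cells of $B$. So (15) and (16) imply

$$
\Big\|\sum_b\mathbb E_bg_b\Big\|\le C\ell^{d-1}\sigma,\qquad\Big\|\sum_b\mathbb E_{b^+}g_b\Big\|\le C\ell^d\sigma .
$$

Now sum (14) over $h=g_b$, first with $B=b$ and then with $B=b^+$. Using (13), (15), (16) and Lemma 2, we get

$$
\operatorname{Cov}(F,g)\ge\sum_Q\mathbb E[G_Qg_Q]-\big(\tfrac\omega2\ell^d+C\ell^{d-1}\big)\sigma J, \tag{17}
$$

$$
\operatorname{Cov}(F,g)\ge\sum_b\mathbb E[G_{b^+}g_b]-C\ell^d\sigma J. \tag{18}
$$

In (17) we dropped the non-negative terms $\mathbb E[G_bg_b]$ for blocks of two cells.

#### 3.3.3 Loose and tight cells

We bound the sums in (17) and (18) from below by inserting one point. The tool is the Georgii–Nguyen–Zessin formula (Nguyen & Zessin 1979): for measurable $f\ge0$,

$$
\mathbb E\sum_{\xi\in X}f(X\setminus\xi,\xi)=\beta\,\mathbb E\int_Sf(X,\xi)\frac{\phi(X\cup\xi)}{\phi(X)}\,d\xi. \tag{19}
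$$

Let $U_b(x)$ be the set of $\xi\in S$ that have exactly one neighbour $\eta$ in $x$, with the pair $\{\xi,\eta\}$ assigned to $b$. Put

$$
W_b(x)=\begin{cases}\min(1,|U_b(x)|)&\text{if }s_b(x)=0,\\ 1&\text{otherwise.}\end{cases}
$$

Call a cell $Q$ *loose* for $x$ if $\sum_{b:\,b^+\supseteq Q}W_b(x)\ge D^{-2d}$. Call it *tight* if it is not loose and $x\cap Q\neq\emptyset$. As $G_Q$ vanishes when $Q$ is empty,

$$
J=J_{\rm lo}+J_{\rm ti},\qquad J_{\rm lo}=\sum_Q\mathbb E[G_Q;\,Q\text{ loose}],\qquad J_{\rm ti}=\sum_Q\mathbb E[G_Q;\,Q\text{ tight}].
$$

Consider first the loose cells. Apply (19) with

$$
f(x,\xi)=(G_{b^+}g_b)(x\cup\xi)\,\mathbb 1[s_b(x)=0,\ \xi\in U_b(x)].
$$

At most two points contribute on the left, namely those of the unique close pair assigned to $b$. On the right, the density ratio is $\psi(1)$ and $G_{b^+}(X\cup\xi)\ge G_{b^+}(X)$. Hence

$$
2\,\mathbb E[G_{b^+}g_b]\ge\beta\Delta_1\,\mathbb E\big[G_{b^+}|U_b|;\,s_b=0\big].
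$$

When $s_b\ge1$ we have $g_b\ge\Delta_1$, by (4) and $\psi(j)\le\gamma'^j$. As $\beta\le1$, the two bounds give $3\,\mathbb E[G_{b^+}g_b]\ge\beta\Delta_1\mathbb E[G_{b^+}W_b]$. Finally $G_{b^+}\ge C^{-1}\sum_{Q\subseteq b^+}G_Q$. So (18) yields

$$
\operatorname{Cov}(F,g)\ge\sigma\Big(\frac{J_{\rm lo}}{CD^{2d}\beta}-C\ell^dJ\Big). \tag{20}
$$

For tight cells we need a geometric fact: if little space is covered exactly once, then little is left uncovered.

**Lemma 3.** *If $Q$ is tight for $x$, then $s_Q(x)=0$ and $|\{\xi\in Q:t(x,\xi)\le1\}|\le2$.*

*Proof.* Since $Q$ is not loose, $s_b(x)=0$ for every block $b$ within distance $D$ of $Q$. For the same reason, the union $U$ of the sets $U_b(x)$ over these blocks has volume less than $D^{-2d}<1$. The points of $Q$ with $t=1$ belong to $U$.

Let $\zeta\in Q$ have $t(x,\zeta)=0$. Outside a null set, $\zeta$ has a unique nearest point $\eta\in x$. The distance $r=|\zeta-\eta|$ lies in $(1,D]$, because $x\cap Q\ne\emptyset$. Invert $\zeta$ in the unit sphere about $\eta$:

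$$
\xi=\eta+(\zeta-\eta)/r^2 .
$$

Then $\xi\in S$ by convexity, and $\xi\sim\eta$.

Let $\eta+u$ be another point of $x$. We have $|u|>1$, since $\eta$ is within distance $D$ of $Q$. We also have $2\langle u,\zeta-\eta\rangle\le|u|^2$, since $\eta$ is nearest to $\zeta$. Therefore

$$
|\eta+u-\xi|^2\ge|u|^2(1-r^{-2})+r^{-2}>1 .
$$

So $\eta$ is the only neighbour of $\xi$, and $\xi\in U$. Moreover $\xi$ determines $\eta$, and hence $\zeta$. The map $\zeta\mapsto\xi$ is thus injective. It is piecewise an inversion, with Jacobian of modulus $r^{-2d}\ge D^{-2d}$. Hence the points of $Q$ with $t=0$ have volume at most $D^{2d}|U|<1$. ∎

Apply (19) once more, with

$$
f(x,\xi)=(G_Qg_Q)(x\cup\xi)\,\mathbb 1[s_Q(x)=0,\ \xi\in Q^\circ,\ t(x,\xi)\ge2].
$$

A point contributing on the left belongs to every close pair in $Q$, and there are at least two such pairs. So at most one point contributes. On the right, the density ratio is $\psi(t(X,\xi))$. It follows that

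$$
\mathbb E[G_Qg_Q]\ge\beta\,\mathbb E\Big[G_Q\int_{Q^\circ}\Delta_{t(X,\xi)}\mathbb 1[t(X,\xi)\ge2]\,d\xi;\ Q\text{ tight}\Big]. \tag{21}
$$

#### 3.3.4 Choice of the constants

*Proof of Theorem 1(ii).* First choose $M$ with $(1+\varepsilon)v_{k,M}>(1+\varepsilon/2)a$. Then choose $\ell_0$ so that, for all $\ell\ge\ell_0$,

$$
(1+\varepsilon)\big(V_{k,M}(\ell-2)-2M\big)\ge\big(1+\tfrac\varepsilon2\big)a\ell^d,\qquad C\ell^{d-1}\le\tfrac\varepsilon4\cdot\tfrac\omega2\ell^d, \tag{22}
$$

where $C$ is the constant in (17).

Put $\theta=(1+\varepsilon)\omega\beta/(2a)$, so that the hypothesis reads $\Delta_k\ge\theta\Delta_1$. By (4), $k\gamma'^{\,k-1}\ge\theta$. For $1\le j<k$ we get

$$
\Delta_j/\Delta_1\ge\gamma'^{\,k-2}\ge(\theta/k)^{(k-2)/(k-1)}\ge M\theta,
$$

provided $\beta_0$ is small. Consequently, for all $t\in\mathbb N_0$,

$$
\Delta_t\mathbb 1[t\ge2]\ge\theta\Delta_1\big(w_{k,M}(t)-M\mathbb 1[t\le1]\big).
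$$

If $Q$ is tight, $X\cap Q$ is a packing, and it contains all neighbours in $X$ of points of $Q^\circ$. By Lemma 3, the integral in (21) is then at least $\theta\Delta_1(V_{k,M}(\ell-2)-2M)$. Combining (17), (21) and (22),

$$
\operatorname{Cov}(F,g)\ge\tfrac\omega2\ell^d\sigma\Big[\big(1+\tfrac\varepsilon2\big)J_{\rm ti}-\big(1+\tfrac\varepsilon4\big)J\Big]
\ge\tfrac\omega2\ell^d\sigma\Big[\tfrac\varepsilon4J-2J_{\rm lo}\Big].
$$

This is non-negative if $J_{\rm lo}\le\varepsilon J/8$. If instead $J_{\rm lo}>\varepsilon J/8$, the right side of (20) is non-negative once $\beta_0$ is small in terms of $d$, $\varepsilon$ and $\ell_0$.

None of these choices depends on $F$, $\tau$, $L$, $\gamma$ or $\gamma'$. Integrating (10) over $\tau$ completes the proof. ∎

## 4 Planar Strauss processes at other activities

Throughout this section $d=2$, so $k$ and $a$ are given by (3).

### 4.1 Fixed activity

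**Theorem 2.** *In the plane, for every $\beta>0$ there is $\gamma_0>0$ such that all pairs $0\le\gamma<\gamma'\le\gamma_0$ are obstructed.*

*Proof.* For $\gamma'\le\frac12$, the left side of (8) is at most $(3\gamma'^2+\frac\pi2\beta\gamma'^6)\Delta_1$, by (4). The right side is at least $\frac\pi2\beta e^{-2\pi\beta}\Delta_1$, by (7). So Lemma 1 applies when $\gamma'$ is small. ∎

The obstruction is not confined to very small parameters.

**Example 3:** Fig. 2 of Berthelsen & Møller (2002) has activity 100 and range 0.05, which in our units means $\beta=\frac14$. We show that $(\gamma,\gamma')=(0,\frac12)$ is obstructed at this activity. Condition (8) becomes

$$
\bar q>\frac{1+a}\pi+\frac1{448}=0.4390\ldots, \tag{23}
$$

so we need a better bound than (7).

For measurable $0\le f\le1$, differentiating $\log Z_c(z(1-\tau f))$ in $\tau$ gives

$$
-\log\mathbb E_{c,z}\prod_{\zeta\in X}(1-f(\zeta))=\int_0^1\!\!\int_Sz(\zeta)f(\zeta)\,\mathbb E_{c,z(1-\tau f)}c^{t(X,\zeta)}\,d\zeta\,d\tau. \tag{24}
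$$

We use (24) three times, in the spirit of the recursion of Michelen & Perkins (2023). Put $r=\pi\beta(1-c)$. For $0\le c\le\frac12$ we have $r\in[\pi/8,\pi/4]$, and so $re^{-r}>\frac14$.

First let $f$ equal $1-c$ on the unit disc about a point $\zeta$, and 0 elsewhere. Then (24) gives $\mathbb E_{c,z}c^{t(X,\zeta)}\ge e^{-r}$ for all $z\le\beta$.

Next insert this bound in (24), with the same $f$. If the disc lies in $S$ and $u\beta\le z\le\beta$ for some $u\in[0,1]$, we obtain $\mathbb E_{c,z}c^{t(X,\zeta)}\le\exp(-ure^{-r})\le e^{-u/4}$.

Finally take $z=\beta$ and $f=1-c^{t(\{\xi,\eta\},\cdot)}$, where $\xi$ and $\eta$ are at distance more than 2 from the boundary of $S$. The previous bound, with $u=1-\tau$, gives

$$
-\log q_c(\xi,\eta)\le\beta\int_0^1e^{-(1-\tau)/4}d\tau\int_Sf(\zeta)\,d\zeta\le0.885\,\beta\big[2\pi(1-c)-(1-c)^2A(\xi,\eta)\big],
$$

where $A(\xi,\eta)$ is the area common to the unit discs about $\xi$ and $\eta$.

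For $\eta$ uniform in the unit disc about $\xi$, the mean of $A$ is $\pi-3\sqrt3/4$. Averaging also over $c\in[0,\frac12]$, the bracket has mean

$$
\frac{3\pi}2-\frac7{12}\Big(\pi-\frac{3\sqrt3}4\Big)<3.638 .
$$

By Jensen's inequality, $\bar q\ge\exp(-0.885\cdot3.638/4)>0.447$. This proves (23).

The conclusion concerns all sufficiently large squares. We do not claim it for the particular side $L=20$ of that figure.

### 4.2 High activity

**Theorem 3.** *In the plane, every fixed pair $0\le\gamma<\gamma'<1$ is obstructed for all sufficiently large $\beta$.*

*Proof.* The pressure $p_c(\beta)=\lim_{L\to\infty}L^{-2}\log Z_c(\beta)$ exists and is convex in $\Lambda=\log\beta$ (Ruelle 1969), and $0\le p_c(\beta)\le\beta$. Recall that $\alpha=2/\sqrt3$. We first show that, as $\beta\to\infty$,

$$
p_0(\beta)\le1+\alpha\Lambda,\qquad p_c(\beta)=(\alpha+o(1))\frac{\Lambda^2}{2|\log c|}\quad\text{for fixed }0<c<1. \tag{25}
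$$

Let $N=(\alpha+o(1))L^2$ be the size of the largest packing in $S$. The total mass of $\mu_S$ is $e^{L^2}$, so $Z_0(\beta)\le e^{L^2}\beta^N$ for $\beta\ge1$. This gives the first bound.

Turán's theorem (Turán 1941) says that a graph with $n$ vertices and independence number at most $N$ has at least $n^2/(2N)-n/2$ edges. Applying it to the graph of close pairs and maximising over $n$, we get

$$
\beta^{n(x)}c^{s(x)}\le\exp\Big(N\,\frac{(\Lambda+|\log c|/2)^2}{2|\log c|}\Big).
$$

This gives the upper bound on $p_c$.

For the lower bound, take discs of small radius $\delta$ centred on a triangular lattice of spacing $1+3\delta$. Place $m=\lfloor\Lambda/|\log c|\rfloor$ points in each. Points in different discs do not interact, so

$$
p_c(\beta)\ge\frac{\alpha}{(1+3\delta)^2}\log\frac{(\beta\pi\delta^2)^mc^{m(m-1)/2}}{m!}.
$$

Letting $\beta\to\infty$ and then $\delta\to0$ completes the proof of (25).

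Now fix $\beta$ and $m\ge1$. Let the tuple $x$ consist of the points in $S$ of a triangular lattice of spacing $1+\delta$, each repeated $m$ times. By Example 2, $t(x,\cdot)\ge3m$ outside a set $E\subseteq S$, where $|E|/L^2\to0$ as $L\to\infty$ and then $\delta\to0$. Dropping all interactions that involve points of $E$ gives

$$
Z_{\gamma'}(\beta\gamma'^{\,t(x,\cdot)})\le e^{\beta|E|}Z_{\gamma'}(\beta\gamma'^{\,3m}).
$$

Also $Z_\gamma(\beta\gamma^{t(x,\cdot)})\ge1$. By (5) and (6), the pair is therefore obstructed if

$$
p_{\gamma'}(\beta)-p_{\gamma'}(\beta\gamma'^{\,3m})-p_\gamma(\beta)-\alpha\binom m2\log\frac{\gamma'}\gamma>0, \tag{26}
$$

where the last term is absent for $m=1$.

If $\gamma=0$, take $m=1$. For large $\beta$, convexity and (25) give

$$
p_{\gamma'}(\beta)-p_{\gamma'}(\beta\gamma'^3)\ge3|\log\gamma'|\,\frac{p_{\gamma'}(\beta)-p_{\gamma'}(1)}\Lambda=\big(\tfrac32+o(1)\big)\alpha\Lambda .
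$$

This eventually exceeds $p_0(\beta)$, so (26) holds.

If $\gamma>0$, take $m=\lfloor\Lambda/|\log\gamma|\rfloor$ and put $r=\log\gamma'/\log\gamma\in(0,1)$. By (25), the left side of (26) equals

$$
\frac{\alpha\Lambda^2}{2|\log\gamma'|}\Big[1-\max(1-3r,0)^2-r-r(1-r)+o(1)\Big].
$$

The bracket tends to $(1-r)^2-\max(1-3r,0)^2>0$, so (26) again holds for large $\beta$. ∎

## 5 The remaining cases

By Theorems 1 and 3, a fixed planar pair with $\gamma'<1$ is nested at low activity and obstructed at high activity. We have not shown that there is a single transition between these regimes.

We have also not evaluated $k$ and $a$ for $d\ge3$. If $k=1$ in some dimension, part (i) of Theorem 1 is empty there, and part (ii) says that all pairs are nested at low activity.

Finally, the couplings in Theorem 1(ii) come from Strassen's theorem. Turning them into an efficient perfect simulation algorithm for nested Strauss patterns is an open problem.
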